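# What Does the Last Layer Miss? Bayes Free Energy for Log-Concave Likelihoods and Informative Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Last-layer and full linearizations of a deep network can be compared through the Bayes free energy (BFE) of the Gaussian processes they induce. Wilson et al. (2026) computed its proportional limit at initialization, for a Gaussian likelihood and labels that are pure noise. We remove both restrictions. For Gaussian inputs, any fixed depth, smooth log-concave likelihoods including logistic classification, and labels from an odd multi-index teacher, we prove that the normalized BFE converges. The limit is given by a finite system of equations with a unique solution. As consequences, we complete the list of regimes in which the earlier lower bound is attained, and locate the exact width at which the noiseless last-layer BFE diverges. We also show that informative labels can give full linearization an advantage that no tuning of the last-layer model removes.

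## 1 Introduction

A common way to attach uncertainty estimates to a deep neural network (DNN) is to linearize it and place a Gaussian prior on the resulting weights. Linearizing the last layer gives a Gaussian process (GP) with the conjugate kernel (CK). Linearizing every layer gives a GP with the neural tangent kernel (NTK). The first model is much cheaper, so one would like to know what it loses.

Wilson et al. (2026, Theorem 1) approach this question through the BFE, the negative log marginal likelihood. They find its limit when widths and sample size grow proportionally. For Gaussian inputs, they show that it exceeds $(1+\log 2\pi)/2$, list extreme regimes that attain this value, and show that the CK free energy diverges for noiseless, extremely narrow models.

Two hypotheses limit this result. The likelihood is Gaussian, which excludes classification. The labels are also independent of the inputs, so neither model has anything to learn. The first hypothesis is essential to their method: without it the marginal likelihood is an $n$-dimensional integral with no closed form, and resolvent calculations no longer evaluate it.

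We evaluate this integral by adding neurons one at a time. Each layer yields a first-order differential equation for the free energy. Log-concavity makes its solution regular enough to be recovered from straight characteristics.

> With informative labels, the last-layer model can lose an amount of log evidence proportional to the sample size, even after tuning.

**Contributions**

1. We derive the limiting BFE of the deep CK and NTK for log-concave likelihoods and input-dependent labels, and prove uniqueness of the associated fixed point (Theorem 1).
2. In the setting of Wilson et al., we determine every limit of the aspect ratios that attains the lower bound, and the exact divergence threshold (Corollaries 1 and 2).
3. We separate the two kernels in regression and in classification (Theorem 2).

## 2 Background

### 2.1 High-Dimensional Free Energies

Hodgkinson et al. (2023) computed the limiting BFE of GP regression with inner-product and radial kernels. Wilson et al. (2026) treated the CK and NTK using the spectral limits of Fan & Wang (2020). Finer resolvent estimates for the deep CK appear in Chouard (2023), Schröder et al. (2023) and Wang et al. (2024). These spectral tools apply to Gaussian likelihoods.

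**Non-Gaussian likelihoods.** For independent design entries, the problem goes back to Gardner (1988). Shcherbina & Tirozzi (2003) and Talagrand (2011) solved it by combining log-concavity with the cavity method. Barbier et al. (2019; 2021) treated Bayes-optimal generalized linear models and mismatched regression. Closest to our setting, Clarté et al. (2023) study Bayesian logistic classification on one layer of random features through Gaussian equivalence. For deep models, Bosch et al. (2023) analyze regularized point estimates on random features, and Camilli et al. (2025) analyze Bayes-optimal inference of all weights. We know of no earlier limit theorem for the non-Gaussian marginal likelihood of the deep CK or NTK.

**Borrowed ideas.** Besides the log-concave cavity method, we use the Hamilton–Jacobi approach of Guerra (2001) and Mourrat (2021), which Chen & Xia (2023) applied layer by layer in Bayes-optimal inference. Deducing universality from one-dimensional central limit theorems follows Goldt et al. (2022) and Hu & Lu (2023). Our equations have the forward–backward form familiar from multi-layer message passing (Manoel et al., 2017).

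### 2.2 DNNs

For inputs $X_0\in\mathbb R^{d_0\times n}$, define
$$X_l=d_l^{-1/2}\sigma(W_lX_{l-1})\quad(1\le l\le L),\qquad K_l=X_l^\top X_l .$$
The outputs are $X_L^\top\mathbf w$. The CK is $K_L$, and the NTK is the Gram matrix of the gradients of the outputs in $(W_1,\dots,W_L,\mathbf w)$. Throughout, $G$ denotes a standard normal variable independent of everything else. Set
$$\beta=(\mathbb E\sigma'(G))^2,\qquad a_\sigma=\mathbb E\sigma'(G)^2,\qquad r_+=\sum_{j=1}^L(a_\sigma^j-\beta^j).$$
When $\mathbb E\sigma(G)=0$ and $\mathbb E\sigma(G)^2=1$, we have $\beta\le1\le a_\sigma$.

### 2.3 Bayesian Models

For a likelihood $e^{-\ell(y,f)}$, a kernel matrix $K$ and a precision $\lambda>0$, the BFE is
$$\mathcal F_n=-\log\mathbb E_{f\sim\mathcal N(0,K/\lambda)}\exp\Big(-\sum_{i=1}^n\ell(y_i,f_i)\Big).$$
Our main examples are
$$\ell(y,f)=\frac{(y-f)^2}{2\tau}+\frac12\log2\pi\tau\quad\text{(Gaussian)},\qquad \ell(y,f)=\log\Big(2\cosh\frac f2\Big)-\frac{yf}2\quad\text{(logistic)}.$$
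For $y=\pm1$, the second equals $\log(1+e^{-yf})$. We also use the smoothed loss
$$\ell_V(y,h)=-\log\mathbb E\,e^{-\ell(y,h+\sqrt VG)},\qquad V\ge0 .$$
Primes on $\ell$ and $\ell_V$ denote derivatives in the second argument.

## 3 Theory

Let the inputs be i.i.d. $\mathcal N(0,I/d_0)$, and let $n/d_l\to\gamma_l\in(0,\infty)$ for $0\le l\le L$. The labels are $y_i=\varphi(g_i,\omega_i)$. Here $g_i\sim\mathcal N(0,I_k)$ collects the normalized projections of the $i$th input on $k$ fixed orthonormal directions, and $\omega_i\sim\mathcal N(0,1)$ is independent noise.

The precise hypotheses form Assumption 1 in Appendix A. They cover both likelihoods above, and teachers such as $y=\sin g$, $y=\operatorname{sign}g$, and noisy linear or logistic models. The labels of Wilson et al. correspond to $k=0$ and $y=\omega$.

The kernel enters only through the coefficients
$$(c_{-1},c_0,\dots,c_L)=\lambda^{-1}\begin{cases}(0,0,\dots,0,1)&\text{for the CK},\\ (r_+,\beta^L,\dots,\beta,1)&\text{for the NTK}.\end{cases}$$
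Consider the following system, in which $s,\eta\in\mathbb R^k$ and all scalar unknowns are nonnegative. With $(g,y)$ distributed as one sample and $h=s^\top g+\sqrt Q\,G$,
$$\rho=\mathbb E\,\ell_V''(y,h),\qquad\alpha=\mathbb E\,\ell_V'(y,h)^2,\qquad\eta=\mathbb E[g\,\ell_V'(y,h)],\qquad s=-\gamma_0z_0\eta .\tag{1}$$
For $0\le l\le L$, with $m_l=(1+\gamma_lz_l\hat v_l)^{-1}$,
$$\begin{aligned}v_l&=m_lz_l,& q_l&=m_l^2(\kappa_l+\gamma_lz_l^2\hat q_l),\\ \rho_l&=m_l\hat v_l,&\alpha_l&=m_l^2(\hat q_l+\gamma_l\hat v_l^2\kappa_l)+\mathbf 1_{l=0}\,\gamma_0\|\eta\|^2 .\end{aligned}\tag{2}$$
The layers are linked, for $1\le l\le L$, by
$$\begin{aligned}(\hat v_0,\hat q_0)&=(\rho,\alpha),&(\hat v_l,\hat q_l)&=(1-\beta)(\rho,\alpha)+\beta(\rho_{l-1},\alpha_{l-1}),\\(z_L,\kappa_L)&=(c_L,0),&(z_{l-1},\kappa_{l-1})&=(c_{l-1},0)+\beta(v_l,q_l),\end{aligned}\tag{3}$$
and the system is closed by
$$(V,Q)=(c_{-1},0)+(v_0,q_0)+(1-\beta)\sum_{l=1}^L(v_l,q_l).\tag{4}$$
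Write $\chi(x)=x-1-\log x\ge0$.

**Theorem 1.** *Under Assumption 1, for either kernel and every $\lambda>0$, the system (1)–(4) has exactly one solution. Moreover, $\mathcal F_n/n\to\mathcal F_\infty$ in $L^1$, where*
$$\mathcal F_\infty=\mathbb E\,\ell_V(y,h)-\frac{Q\rho}2+\frac{\gamma_0z_0\|\eta\|^2}2+\sum_{l=0}^L\frac{\chi(m_l)}{2\gamma_l}.\tag{5}$$

The proof is in Appendix A. Remark 1 there shows that the argument also recovers the limit of Wilson et al. for their deterministic inputs.

Put $\vartheta=\mathbb E[yg]$ and $\nu=\mathbb Ey^2-\|\vartheta\|^2$. For the Gaussian likelihood and $\nu>0$, we have $\rho=1/(\tau+V)$, and (5) becomes
$$2\mathcal F_\infty=\log(2\pi e\nu)+\chi(\rho\nu)+\rho\,m_0\|\vartheta\|^2+\sum_{l=0}^L\frac{\chi(m_l)}{\gamma_l}.\tag{6}$$
The last three terms are nonnegative. They measure miscalibrated variance, unlearned signal, and finite width. Since $m_L<1$, we obtain $\mathcal F_\infty>\frac12\log(2\pi e\nu)$. The case $\vartheta=0$, $\nu=1$ is the earlier bound. Equation (6) and the results below are proved in Appendix B.

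### 3.1 Robustness

Wilson et al. measure the robustness of a kernel by whether it can approach this bound.

**Corollary 1.** *Take the Gaussian likelihood, $y=\omega$ and $0<\beta<1$. Fix $\tau,\lambda>0$ and let $\boldsymbol\gamma\to\boldsymbol\gamma^*\in[0,\infty]^{L+1}$. Then $\mathcal F_\infty\to(1+\log2\pi)/2$ exactly in the following cases.*

- ***CK:** either $\boldsymbol\gamma^*=0$ and $\lambda(1-\tau)=1$; or, for some $j$, we have $\gamma_j^*=\infty$, $\gamma_l^*=0$ for all $l>j$, and $\lambda(1-\tau)=1-\beta^{L-j}$.*
- ***NTK:** $\boldsymbol\gamma^*\in\{0,\infty\}^{L+1}$ and $\lambda(1-\tau)=r_++\sum_{l=0}^L\beta^{L-l}k_l^*$, where $k_{-1}^*=1$ and $k_l^*=\mathbf 1_{\gamma_l^*=0}\,(1-\beta+\beta k_{l-1}^*)$.*

The earlier theorem lists $\boldsymbol\gamma^*=0$ for both kernels and $(\infty,\dots,\infty)$ for the NTK, and states that there are no other cases. That list is incomplete. The NTK attains the bound at all $2^{L+1}$ corners, and the CK attains it whenever a very narrow layer is followed by very wide ones.

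### 3.2 Under-Parameterized Regime

The divergence of the noiseless CK model, previously shown after sending $\boldsymbol\gamma\to\infty$, begins at a finite ratio.

**Corollary 2.** *Take the Gaussian likelihood with $\nu>0$ and $\beta<1$, and fix $\lambda$ and $\boldsymbol\gamma$. As $\tau\to0$, $\mathcal F^{\rm CK}_\infty$ tends to infinity if $\gamma_L\ge1$ and stays bounded if $\gamma_L<1$. In both cases $\mathcal F_\infty^{\rm NTK}$ stays bounded.*

With noise labels, the CK can avoid any loss by taking $\tau=1$ and $\lambda\to\infty$. With informative labels, tuning no longer suffices.

**Theorem 2.** *Under Assumption 1, let $0<\beta<1$, $\gamma_0=\dots=\gamma_L=\gamma$ and $\vartheta\ne0$.*

*(a) For the Gaussian likelihood with $\nu>0$,*
$$\inf_{\tau,\lambda}\mathcal F_\infty^{\rm CK}\ge\tfrac12\log\big(2\pi e\,[\nu+(1-\beta^L)\|\vartheta\|^2]\big)\quad\text{for every }\gamma,$$
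*whereas $\inf_{\tau,\lambda}\mathcal F_\infty^{\rm NTK}=\frac12\log(2\pi e\nu)+O(\gamma^{-1}\log\gamma)$ as $\gamma\to\infty$.*

*(b) For the logistic likelihood with $y=\pm1$,*
$$\inf_\lambda\limsup_{\gamma\to\infty}\mathcal F_\infty^{\rm NTK}\ \le\ \inf_s\mathbb E\,\ell(y,s^\top g)\ <\ \inf_\lambda\liminf_{\gamma\to\infty}\mathcal F_\infty^{\rm CK}.$$

For a linear teacher with Gaussian noise in (a), or a logistic teacher in (b), the NTK thus approaches the conditional entropy of the labels. The reason is that it contains a copy of the input kernel, since $c_0>0$. The CK sees the inputs only through the hidden layers, each of which adds nonlinear noise.

## 4 Conclusion

The limiting BFE of deep linearized networks can be computed beyond Gaussian regression on noise labels. The formula reveals an advantage of full linearization that survives tuning and is invisible when the labels carry no signal.

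**Limitations & Future Work.** The networks are at initialization, and the explicit system (1)–(4) requires Gaussian inputs. We use oddness of the teacher to exclude alignment with outlying eigenvectors created by the even part of $\sigma$. Imbalanced labels and the probit and multi-class softmax likelihoods are not covered.

## A Limiting Free Energy

Section A.1 approximates the kernels. Section A.2 shows that the errors do not affect the free energy. Section A.3 computes the effect of one neuron, and Section A.4 integrates it over a layer. Section A.5 assembles the proof of Theorem 1.

**Assumption 1.** The integers $L\ge1$ and $k\ge0$ are fixed, and the dimensions, inputs and labels are as in Section 3.

1. The weights are i.i.d. $\mathcal N(0,1)$ and independent of the data. The activation is twice differentiable with $\sigma',\sigma''$ bounded, $\mathbb E\sigma(G)=0$ and $\mathbb E\sigma(G)^2=1$.
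2. The teacher $\varphi$ is measurable, has polynomial growth, takes values in a closed symmetric interval $\mathcal Y$ (possibly $\mathbb R$), and satisfies $\varphi(-g,-\omega)=-\varphi(g,\omega)$.
3. The loss is $C^2$ on $\mathcal Y\times\mathbb R$, bounded below, convex in $f$, and satisfies $\ell(-y,-f)=\ell(y,f)$. Its second partial derivatives and $\ell'''$ are bounded.
4. For every $V\ge0$, $\ell_V'(y,0)$ is not almost surely zero.

Item 4 holds for the Gaussian likelihood unless $y=0$ almost surely, and for the logistic likelihood with $\mathcal Y=[-1,1]$ and $y=\pm1$.

**Notation.** We write $O_*(\epsilon_n)$ for a variable whose $L^p$ norm is at most $C_p\epsilon_n$ for every $p$, uniformly in its indices. The maximum of polynomially many $O_*(n^{-c})$ variables, with $c>0$, is $o_P(1)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\odot$ is the entrywise product.

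By rotation invariance, the teacher reads the first $k$ rows of $X_0$. A superscript "$-$" marks a quantity computed after setting these rows to zero. Put $X_{-1}=K_{-1}=I_n$. Let $\zeta_{-1},\dots,\zeta_L$ be independent auxiliary standard Gaussian vectors, where $\zeta_j$ has one entry for each row of $X_j$.

Let $\Gamma$ collect all $(g_i,\omega_i)$, the first $k$ columns of $W_1$, and all entries of the $\zeta_j$ except the first $k$ entries of $\zeta_0$. Let $\mathcal G$ be generated by the remaining Gaussian variables. Quantities marked "$-$" are $\mathcal G$-measurable. The flip $\Gamma\mapsto-\Gamma$ fixes every $K_j$ and changes the signs of $y$ and of every $X_j^\top\zeta_j$.

### A.1 Kernel Approximations

The first lemma adapts the propagation of near-orthonormality in Fan & Wang (2020). Let $x_{l,i}$ be column $i$ of $X_l$.

**Lemma 1.** *For $0\le l\le L$,*
$$\|X_l\|=O_*(1),\qquad(K_l-I)_{ij}=O_*(n^{-1/4}),\qquad\sum_i(K_l-I)_{ii}^2=O_*(1),$$
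*and the same holds for $X_l^-$. Also $\|x_{l,i}-x_{l,i}^-\|=O_*(n^{-1/2})$ and $(K_l-K_l^-)_{ii}=O_*(n^{-1})$. In particular, $\|K_l-K_l^-\|_F=O_*(1)$.*

*Proof.* For $l=0$ these are standard Gaussian estimates. For $l\ge1$, condition on the preceding layers. Each row of $\sigma(W_lX_{l-1})$ has mean $\mu$, where $\mu_i=\mathbb E\sigma(\|x_{l-1,i}\|G)$. Since $|\mu_i|\le C|(K_{l-1}-I)_{ii}|$, we have $\|\mu\|=O_*(1)$. For unit vectors $u,u'$, the form $u^\top\sigma(W_lX_{l-1})u'$ is $C\|X_{l-1}\|$-Lipschitz in $W_l$. Gaussian concentration and a net argument give $\|X_l\|=O_*(1)$.

Each entry of $K_l$ is an average of $d_l$ independent terms, so it is within $O_*(n^{-1/2})$ of its conditional mean. For $i\neq j$, the two preactivations can be coupled to independent standard normals with error $O_*(n^{-1/4})$, which bounds that mean. For $i=j$, use that $t\mapsto\mathbb E\sigma(\sqrt tG)^2$ equals $1$ at $t=1$ and has derivative at most $C(1+\sqrt t)$ in absolute value. This proves the displayed bounds. The proof for $X_l^-$ is identical.

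The column bound follows from Lipschitz continuity of each layer. Finally, $(K_l-K_l^-)_{ii}$ averages $d_l$ independent terms of size $O_*(n^{-1/2})$. Its conditional mean is $O_*(n^{-1})$ by the same derivative bound. ∎

A bound in Frobenius norm alone is not enough for our purposes, because a rank-one error aligned with the labels can change the BFE by order $n$. We need a stronger notion.

**Definition 1.** A symmetric random matrix is *negligible* if it is a sum $\Delta'+\Delta''$ of symmetric matrices, where $\Delta'$ is $\mathcal G$-measurable, $\|\Delta'\|=O_*(1)$, $\|\Delta'\|_F=o_P(\sqrt n)$ and $\|\Delta''\|=o_P(1)$.

Let $\mu_l$ and $\Psi_l$ be the conditional mean and covariance of a row of $\sigma(W_lX_{l-1})$ given $X_{l-1}$. Put $\Phi_l=(1-\beta)I+\beta K_{l-1}$. For $l=0$, set $\mu_0=0$ and $\Psi_0=\Phi_0=I$.

**Lemma 2.** *The matrices $\mu_l\mu_l^\top$, $\Psi_l-\Phi_l$ and $K^{\rm NTK}-r_+I-\sum_{l=0}^L\beta^{L-l}K_l$ are negligible.*

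*Proof.* The map $t\mapsto\mathbb E\sigma(\sqrt tG)$ is Lipschitz. Lemma 1 therefore gives $\|\mu_l^-\|=O_*(1)$ and $\|\mu_l-\mu_l^-\|=O_*(n^{-1/2})$, which proves the first claim.

For the second, write $K=K_{l-1}$ and let $\hat K$ be its correlation matrix. Let $\mathsf h_{m,i}$ and $\mathsf h_m$ be the orthonormal Hermite coefficients of $\sigma(\sqrt{K_{ii}}\,\cdot)$ and $\sigma$. Then
$$(\Psi_l)_{ij}=\sum_{m\ge1}\mathsf h_{m,i}\mathsf h_{m,j}\hat K_{ij}^m,\qquad\max_i\sum_m(\mathsf h_{m,i}-\mathsf h_m)^2=o_P(1).$$
The term $m=1$ equals $\beta K+o_P(1)$ in operator norm. The remaining terms have diagonal entries $1-\beta+o_P(1)$ and off-diagonal entries $(\mathsf h_2^2+o_P(1))K_{ij}^2$, uniformly in $i,j$. Since $\sum_jK_{ij}^2\le\|K\|^2$, bounding row sums gives
$$\|\Psi_l-\Phi_l-\mathsf h_2^2(K-I)^{\odot2}\|=o_P(1).$$
By Lemma 1, $(K-I)^{\odot2}$ differs from $(K^--I)^{\odot2}$ by $o_P(1)$ in Frobenius norm. The latter has operator norm $O_*(1)$ and Frobenius norm $o_P(\sqrt n)$.

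For the third, the chain rule gives $K^{\rm NTK}=K_L+\sum_{l=1}^LT_l\odot K_{l-1}$. Here $T_l$ is the Gram matrix of the vectors
$$b(x)=d_l^{-1/2}J_L(x)^\top\mathbf w,\qquad J_l=D_l,\qquad J_j=d_j^{-1/2}D_jW_jJ_{j-1}\quad(j>l),$$
and $D_j(x)$ is the diagonal matrix of activation derivatives in layer $j$. Take $x,x'$ among the columns of $X_0$ and $X_0^-$. Put $M_j=J_j(x)J_j(x')^\top$ and $\pi_j=d_j^{-1}\operatorname{Tr}D_j(x)D_j(x')$.

Every row $\xi$ of $W_j$ is independent of $M_{j-1}$, so $\xi^\top M_{j-1}\xi=\operatorname{Tr}M_{j-1}+O_*(\sqrt n)$. Hence $\operatorname{Tr}M_j=\pi_j\operatorname{Tr}M_{j-1}+O_*(\sqrt n)$. The same estimate for $\mathbf w$ yields
$$b(x)^\top b(x')=\pi_l\cdots\pi_L+O_*(n^{-1/2}).$$
As in Lemma 1, $\pi_j=\beta+O_*(n^{-1/4})$ if $x,x'$ have different sample indices, and $\pi_j=a_\sigma+O_*(n^{-1/4})$ otherwise. Consequently $\max_i\|b(x_i)-b(x_i^-)\|=o_P(1)$. Also, with $p=L-l+1$, the entries of
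$$E_l=T_l-\beta^p\mathbf 1\mathbf 1^\top-(a_\sigma^p-\beta^p)I$$
and of $E_l^-$ are uniformly $o_P(1)$.

The matrix in the lemma equals $\sum_lE_l\odot K_{l-1}$ up to $o_P(1)$ in operator norm. Take $\Delta'=\sum_lE_l^-\odot K_{l-1}^-$, so that $\|\Delta'\|_F=o_P(\sqrt n)$. We have
$$E_l\odot K_{l-1}-E_l^-\odot K_{l-1}^-=E_l\odot(K_{l-1}-K_{l-1}^-)+(T_l-T_l^-)\odot K_{l-1}^- .$$
The first term is $o_P(1)$ in Frobenius norm. The second is $o_P(1)$ in operator norm, by Schur's bound
$$\|(u_i^\top u'_j)_{ij}\odot K\|\le\max_i\|u_i\|\,\max_j\|u'_j\|\,\|K\|.$$
The same bound gives $\|\Delta'\|=O_*(1)$. ∎

### A.2 Stability of the Posterior

For $B\in\mathbb R^{n\times N}$ with $N\le Cn$, and $h\in\mathbb R^n$, put $S=BB^\top$ and
$$\mathcal L(S,h)=-\log\mathbb E_{w\sim\mathcal N(0,I_N)}\exp\Big(-\sum_i\ell(y_i,f_i)\Big),\qquad f=h+Bw .$$
Let $\langle\cdot\rangle$ denote the posterior average, and define
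$$\psi=(\ell'(y_i,f_i))_i,\quad a=\langle\psi\rangle,\quad D=\operatorname{diag}\langle\ell''(y_i,f_i)\rangle,\quad\Sigma=\langle\psi\psi^\top\rangle-aa^\top,\quad R=D-\Sigma .$$
Then $\nabla_h\mathcal L=a$ and $\nabla_h^2\mathcal L=R$. Marginals of log-concave functions are log-concave (Prékopa), so $0\preceq R\preceq CI$. The heat equation for $e^{-\mathcal L}$ gives
$$d\mathcal L=a^\top dh+\tfrac12\operatorname{Tr}[(R-aa^\top)\,dS].\tag{7}$$

The posterior has density proportional to $e^{-U(w)}$ with $\nabla^2U\succeq I$. We use three standard properties of such measures (Bakry et al., 2014). They satisfy the Poincaré inequality with constant one. Their $1$-Lipschitz functions are sub-Gaussian with variance proxy one. Finally, Talagrand's inequality and the log-Sobolev inequality bound the squared Wasserstein distance between two such measures by the mean of $\|\nabla U-\nabla\tilde U\|^2$ under either one. In particular $\|\Sigma\|\le C\|B\|^2$, because $\psi$ is $C\|B\|$-Lipschitz in $w$.

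**Lemma 3.** *For two triples $(B,h,y)$ and $(\tilde B,\tilde h,\tilde y)$, let*
$$\delta=\|B-\tilde B\|+n^{-1/2}(\|h-\tilde h\|+\|y-\tilde y\|).$$
*Let $\mathsf P$ denote a fixed polynomial in $\|B\|$, $\|h\|/\sqrt n$, $\|y\|/\sqrt n$ and their counterparts. Then $|\mathcal L|+\langle\|\psi\|^2\rangle\le\mathsf Pn$, and*
$$\frac{|\mathcal L-\tilde{\mathcal L}|+\|D-\tilde D\|_1+\|\Sigma-\tilde\Sigma\|_1}n+\frac{\|a-\tilde a\|}{\sqrt n}\le\mathsf P\delta .$$

*Proof.* The mode $w^*$ satisfies $\|w^*\|\le\|\nabla U(0)\|\le\mathsf P\sqrt n$. Integration by parts gives $\langle\|w-w^*\|^2\rangle\le N$. Thus $w$, $f$ and $\psi$ have second moments at most $\mathsf Pn$. The bound on $|\mathcal L|$ follows from Jensen's inequality and the lower bound on $\ell$. Differentiating along the segment between the triples bounds $|\mathcal L-\tilde{\mathcal L}|$.

Since $\nabla U=w+B^\top\psi$, we have $\langle\|\nabla U-\nabla\tilde U\|^2\rangle\le\mathsf Pn\delta^2$. The posteriors can therefore be coupled so that $f-\tilde f$ and $\psi-\tilde\psi$ have second moments at most $\mathsf Pn\delta^2$. Cauchy–Schwarz gives the bounds for $a$ and $\Sigma$. When $y=\tilde y$, boundedness of $\ell'''$ gives the bound for $D$.

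When $y\neq\tilde y$, the bound for $D$ also uses Lipschitz continuity of $\ell''$ in $y$. **We include this in item 3 of Assumption 1.** It is automatic for both of our examples, where $\ell''$ does not depend on $y$. ∎

Truncation and Ornstein–Uhlenbeck smoothing produce odd Lipschitz teachers $\varphi_\epsilon$ with values in $\mathcal Y$ that converge to $\varphi$ in every $L^p$. By Lemma 3, this replacement changes the normalized quantities in that lemma by $O(\|\varphi-\varphi_\epsilon\|_{L^2})$ in mean, uniformly in $n$. We refer to this as *label smoothing*.

**Lemma 4.** *Let $\varphi$ be Lipschitz. Suppose that $\|B\|$ and $\|h\|/\sqrt n$ are $O_*(1)$, that $B$ and $h/\sqrt n$ have local Lipschitz constants $O_*(n^{-1/2})$ in $\Gamma$, and that the flip sends $(S,h)$ to $(S,-h)$. Then $\|a\|_\infty=o_P(\sqrt n)$, and $a^\top\Delta a=o_P(n)$ for every negligible $\Delta$.*

*Proof.* The flip sends $a$ to $-a$, so $\mathbb E[a\mid\mathcal G]=0$. By Lemma 3, the Jacobian of $a$ in $\Gamma$ has norm $O_*(1)$. The Gaussian Poincaré inequalities in $L^2$ and $L^4$ give $\|\mathbb E[aa^\top\mid\mathcal G]\|=O_*(1)$ and $\mathbb Ea_i^4\le C$. The second bound controls $\|a\|_\infty$. The first gives
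$$\mathbb E\big[|a^\top\Delta'a|\mid\mathcal G\big]\le O_*(1)\,\|\Delta'\|_1=o_P(n).\tag{8}$$
Finally, $|a^\top\Delta''a|\le\|\Delta''\|\|a\|^2=o_P(n)$. ∎

**Lemma 5.** *Let $S_0=\sum_{j=-1}^Lc_jK_j$. For either kernel, $\mathbb E|\mathcal F_n-\mathbb E\mathcal L(S_0,0)|=o(n)$.*

*Proof.* By label smoothing, assume that $\varphi$ is Lipschitz. As a function of all Gaussian variables, each $X_j$ has local Lipschitz constant $O_*(n^{-1/2})$ in Frobenius norm. Lemma 3 with $B=[\sqrt{c_j}X_j^\top]_j$, and the Poincaré inequality, give $\operatorname{Var}\mathcal L(S_0,0)=O(n)$. This settles the CK.

For the NTK, write $K^{\rm NTK}/\lambda=S_0+\Delta'+\Delta''$ using Lemma 2. Fix $\epsilon>0$ and put
$$S(t)=\epsilon I+(S_0+\epsilon I+t\Delta')_+,\qquad0\le t\le1 .$$
The positive part is Lipschitz in Frobenius norm, and so is the square root on matrices above $\epsilon I$. Hence (8) applies to $B=S(t)^{1/2}$, uniformly in $t$.

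On the event $\|\Delta''\|\le\epsilon$, the matrix inside the positive part is already positive semidefinite. Equations (7) and (8), together with $\|R\|\le C$, give $\mathcal L(S(1),0)-\mathcal L(S(0),0)=o_P(n)$. By Lemma 3 and $\|S^{1/2}-\tilde S^{1/2}\|\le\|S-\tilde S\|^{1/2}$, these endpoints differ from $\mathcal F_n$ and $\mathcal L(S_0,0)$ by $O_P(n\sqrt\epsilon)$. Let $\epsilon\to0$. Lemma 3 also supplies uniform integrability. ∎

### A.3 Adding One Neuron

Fix $0\le l\le L$, $t\in[0,1]$ and $\mathbf x=(z_j,\kappa_j)_{j=-1}^l\in[0,\infty)^{2l+4}$. In this subsection and the next, retain only the first $\lfloor td_l\rfloor$ rows of $X_l$ and set the others to zero. When $l=0$, always retain the $k$ teacher rows. Define
$$B=[\sqrt{z_j}X_j^\top]_{j=-1}^l,\qquad h=\sum_{j=-1}^l\sqrt{\kappa_j}X_j^\top\zeta_j,\qquad F_n(t,\mathbf x)=\frac1n\mathbb E\,\mathcal L(BB^\top,h).$$
For any differentiable function $F$ of $\mathbf x$, write $\rho_j[F]=2\partial_{\kappa_j}F$ and $\alpha_j[F]=2(\partial_{\kappa_j}-\partial_{z_j})F$. Equation (7) and integration by parts in $\zeta_j$ give
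$$\rho_j[F_n]=\tfrac1n\mathbb E\operatorname{Tr}K_jR\ge0,\qquad\alpha_j[F_n]=\tfrac1n\mathbb E\,a^\top K_ja\ge0.\tag{9}$$
By Lemma 3, on compact sets these derivatives are bounded and Lipschitz in $(\sqrt{z_j},\sqrt{\kappa_j})_j$, uniformly in $n$ and $t$.

Write $\Phi_l=\sum_{j<l}b_jK_j$. Thus $b_{-1}=1$ if $l=0$; otherwise the nonzero weights are among $b_{-1}=1-\beta$ and $b_{l-1}=\beta$. Set $\hat v=\sum_jb_j\rho_j[F]$ and $\hat q=\sum_jb_j\alpha_j[F]$, and define
$$H(\mathbf x,\nabla F)=\frac{\log(1+\gamma_lz_l\hat v)}{2\gamma_l}+\frac{\kappa_l\hat v-z_l\hat q}{2(1+\gamma_lz_l\hat v)} .$$

We need Theorem 2.2 of Chatterjee (2009) in the following form. If $Y$ is a $C^2$ function of a standard Gaussian vector, with gradient norm at most $A_1$ and Hessian operator norm at most $A_2$, then
$$d_{\rm TV}\big(Y,\mathcal N(\mathbb EY,\operatorname{Var}Y)\big)\le2\sqrt5\,A_1A_2/\operatorname{Var}Y.\tag{10}$$
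By mollification, it suffices that the gradient is $A_2$-Lipschitz.

**Lemma 6.** *For every $t$ and $\mathbf x$,*
$$F_n(t,\mathbf x)=F_n(0,\mathbf x)+\int_0^tH\big(\mathbf x,\nabla F_n(t',\mathbf x)\big)\,dt'+o(1).$$

*Proof.* By label smoothing and (9), assume that $\varphi$ is Lipschitz. It suffices to show that restoring one row changes $\mathbb E\mathcal L$ by $\gamma_lH+o(1)$, uniformly in the row index. We argue along an arbitrary sequence of indices. Lemma 3 and the Poincaré inequality show that the three quantities below have variance $O(1/n)$. After passing to a subsequence, they converge in probability to constants:
$$\tfrac1n\operatorname{Tr}\Phi_lD\to\delta_1,\qquad\tfrac1n\operatorname{Tr}\Phi_l\Sigma\to\delta_2,\qquad\tfrac1na^\top\Phi_la\to\hat q .$$
Put $\hat v=\delta_1-\delta_2$.

Let $u^\top$ be the new row. Then $u=\sigma(X_{l-1}^\top\xi)/\sqrt{d_l}$ for a fresh Gaussian vector $\xi$, or $u=\xi/\sqrt{d_0}$ if $l=0$. Its coefficient $r$ has prior $\mathcal N(\sqrt{\kappa_l}\,\zeta,z_l)$, where $\zeta$ is the corresponding entry of $\zeta_l$. The change in $\mathcal L$ is
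$$-\log\mathbb E_r\,e^{-r\,u^\top a-\Lambda(r)},\qquad\Lambda(r)=\mathcal L(S,h+ru)-\mathcal L(S,h)-r\,u^\top a.\tag{11}$$
The bounds on $R$ give $0\le\Lambda(r)\le Cr^2\|u\|^2$.

For a fixed vector $c$, the variable $u^\top c$ has conditional mean $\mu_l^\top c/\sqrt{d_l}$ and variance $c^\top\Psi_lc/d_l$. It satisfies (10) with $A_1A_2\le O_*(1)\|c\|\|c\|_\infty/n$. It is therefore asymptotically normal, possibly degenerate, whenever $\|c\|=O(\sqrt n)$ and $\|c\|_\infty=o(\sqrt n)$.

*The linear term.* Take $c=a$. Lemmas 2 and 4 show that the mean vanishes, the variance tends to $\gamma_l\hat q$, and the condition on $\|c\|_\infty$ holds. Thus $u^\top a$ converges in law to $\mathcal N(0,\gamma_l\hat q)$. It is independent of $\zeta$.

*The quadratic term.* Write $\psi^\circ=\psi-a$. Taylor's theorem gives
$$\Lambda(r)=-\log\Big\langle\exp\Big(-r\,u^\top\psi^\circ-\frac{r^2}2\sum_i\ell''(y_i,f_i)u_i^2\Big)\Big\rangle+O\Big(|r|^3\sum_i|u_i|^3\Big),$$
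and the remainder is $o_P(1)$. The sum inside the exponential has posterior variance at most $C\|B\|^2\sum_iu_i^4=o_P(1)$. Its posterior mean $u^\top Du$ has variance $O_P(1/n)$ in $\xi$, by the Poincaré inequality. Since $d_l\,\mathbb E_\xi u_i^2$ and $(\Phi_l)_{ii}$ tend to one uniformly, this sum converges to $\gamma_l\delta_1$.

Posterior concentration and Lemma 2 give, in probability,
$$\|\psi^\circ\|_\infty=O_P(\sqrt{\log n}),\qquad\mu_l^\top\psi^\circ/\sqrt n\to0,\qquad\psi^{\circ\top}\Psi_l\psi^\circ/n\to\delta_2 .$$
Taking $c=\psi^\circ$ therefore shows that $\mathbb E_\xi\langle e^{i\theta u^\top\psi^\circ}\rangle\to e^{-\theta^2\gamma_l\delta_2/2}$ in probability. The gradient of $\langle e^{i\theta u^\top\psi^\circ}\rangle$ in $u$ has norm at most $|\theta|\|\Sigma\|^{1/2}$, and $u$ is $O_*(n^{-1/2})$-Lipschitz in $\xi$. So the same convergence holds without $\mathbb E_\xi$.

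The posterior law of $u^\top\psi^\circ$ thus converges in probability to $\mathcal N(0,\gamma_l\delta_2)$. It is sub-Gaussian with variance proxy $O_*(1)$, so its Laplace transform also converges. For each $r$, we conclude that $\Lambda(r)\to\gamma_l\hat vr^2/2$ in probability.

*Conclusion.* Since $e^{-\Lambda}\le1$, Cauchy–Schwarz and bounded convergence allow this limit to be inserted in (11). The bounds on $\Lambda$ and Jensen's inequality bound (11) in absolute value by a polynomial in $|u^\top a|$, $\|u\|$ and $|\zeta|$. This is $O_*(1)$, so expectations converge. The limit is the Gaussian integral
$$-\mathbb E\log\mathbb E_r\,e^{-r\sqrt{\gamma_l\hat q}\,G-\gamma_l\hat vr^2/2}=\frac12\log(1+\gamma_lz_l\hat v)+\frac{\gamma_l(\kappa_l\hat v-z_l\hat q)}{2(1+\gamma_lz_l\hat v)}=\gamma_lH.\qquad∎$$

### A.4 Removing One Layer

Given $(\hat v,\hat q)$, put
$$m=(1+\gamma_lz_l\hat v)^{-1},\qquad v=mz_l,\qquad q=m^2(\kappa_l+\gamma_lz_l^2\hat q).\tag{12}$$
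Let $\mathbf x'$ be obtained from $\mathbf x$ by adding $b_j(v,q)$ to $(z_j,\kappa_j)$ for each $j<l$.

**Lemma 7.** *Suppose that $F_n(0,\cdot)$ converges to $F_0$, and that $\alpha_j[F_0]>0$ on the closed orthant for all $j<l$. For each $\mathbf x$, there is a unique $(v,q)\in[0,\infty)^2$ satisfying (12) with $(\hat v,\hat q)$ computed from $\nabla F_0(\mathbf x')$. Moreover, $F_n(1,\cdot)$ converges to*
$$F_1(\mathbf x)=F_0(\mathbf x')+\frac{\chi(m)}{2\gamma_l}+\frac{\hat v\,(m\kappa_l-q)}2 .\tag{13}$$
*In passing from $F_0$ at $\mathbf x'$ to $F_1$ at $\mathbf x$, the pair $(\rho_j,\alpha_j)$ is unchanged for $j<l$, and $(\rho_l,\alpha_l)$ increases by $\big(m\hat v,\ m^2(\hat q+\gamma_l\hat v^2\kappa_l)\big)$.*

*Proof.* By Lemma 6 and the regularity stated after (9), every subsequence has a further subsequence along which $F_n$ and $\nabla F_n$ converge locally uniformly. The limit $F$ solves $\partial_tF=H(\mathbf x,\nabla F)$. Its gradient $P=\nabla F$ is continuous up to the boundary. In the open orthant, $P$ is locally Lipschitz in $\mathbf x$, uniformly in $t$.

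*Characteristics.* Let $P_\epsilon$ be a mollification of $P$ in $\mathbf x$ at scale $\epsilon$. Differentiate the mollified equation, and expand $H$ to first order around $(\mathbf x,P(t,\mathbf x))$. The Taylor remainder is $O(\epsilon^2)$, and the gradient of the mollifier has mass $O(1/\epsilon)$. Hence
$$\partial_tP_\epsilon=H_{\mathbf x}+(\nabla P_\epsilon)H_P+O(\epsilon).$$
Letting $\epsilon\to0$ shows that, along any solution of $\dot{\mathbf x}=-H_P$ in the open orthant,
$$\dot P=H_{\mathbf x},\qquad\dot F=H-P\cdot H_P .$$
Direct differentiation shows that $H_P$ has components $b_j(v,q)$ for $j<l$, and zero for $j=l$. Also, $H$ depends explicitly on $\mathbf x$ only through $(z_l,\kappa_l)$. It follows that $z_l$, $\kappa_l$ and the components of $P$ with $j<l$ are constant along the curve, which is therefore a straight line. Finally,
$$2\partial_{\kappa_l}H=m\hat v,\qquad2(\partial_{\kappa_l}-\partial_{z_l})H=m^2(\hat q+\gamma_l\hat v^2\kappa_l),$$
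$$H-P\cdot H_P=H-\tfrac12\big[(\hat v-\hat q)v+\hat vq\big]=\frac{\chi(m)}{2\gamma_l}+\frac{\hat v(m\kappa_l-q)}2 .$$

*Existence.* For interior $\mathbf x$, follow the characteristic backward from $(1,\mathbf x)$. Since $v,q\ge0$, it remains interior and reaches $(0,\mathbf x')$. This gives a solution of (12), together with (13) and the derivative identities. The pair $(v,q)$ is a continuous function of $\mathbf x$ and $P(1,\mathbf x)$, so these statements extend to the boundary.

*Uniqueness.* Let $(v,q)$ be any solution. If $z_l=0$, it equals $(0,\kappa_l)$. Otherwise $v>0$, and $q>0$ because $\hat q>0$. Follow the characteristic forward from $(0,\mathbf x'+\epsilon\mathbf 1)$. Its velocity tends to $\mathbf x-\mathbf x'$ as $\epsilon\to0$. For any $t<1$ and all small $\epsilon$, it therefore remains interior up to time $t$.

Let $\epsilon\to0$ and then $t\to1$. The values of $(\hat v,\hat q)$ at $(0,\mathbf x')$ equal those at $(1,\mathbf x)$, which do not depend on the chosen solution. This proves uniqueness. Thus $F_0$ determines $F(1,\cdot)$, and the whole sequence $F_n(1,\cdot)$ converges. ∎

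### A.5 Proof of Theorem 1

Start with $l=0$ and $t=0$, and write $(V,Q)=(z_{-1},\kappa_{-1})$. The teacher rows contribute a vector of norm $O_*(1)$ to $h$, which can be dropped by Lemma 3. Integrating out the independent part of the prior leaves
$$e^{-\mathcal L}=\mathbb E_{s\sim\mathcal N(0,z_0I_k/d_0)}\exp\Big(-\sum_i\ell_V\big(y_i,s^\top g_i+\sqrt Q\,\zeta_{-1,i}\big)\Big).$$
The normalized sum converges locally uniformly in $s$, by the law of large numbers and convexity. It is also bounded below. Laplace's method and uniform integrability give, for $z_0>0$,
$$F_0=\min_s\Big\{\mathbb E\,\ell_V(y,s^\top g+\sqrt QG)+\frac{\|s\|^2}{2\gamma_0z_0}\Big\}.$$
The minimizer is the unique solution of $s=-\gamma_0z_0\eta$, and the penalty there equals $\gamma_0z_0\|\eta\|^2/2$. The envelope theorem and $2\partial_V\ell_V=\ell_V''-\ell_V'^2$ give
$$(\rho_{-1},\alpha_{-1})[F_0]=(\rho,\alpha),\qquad(\rho_0,\alpha_0)[F_0]=(0,\gamma_0\|\eta\|^2),$$
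in the notation of (1). These identities extend to the boundary by continuity.

If $\alpha=0$, then $\eta=s=0$ and $\ell_V'(y,\sqrt QG)=0$ almost surely. By continuity, $\ell_V'(y,0)=0$ almost surely, contrary to Assumption 1. Hence $\alpha>0$.

Apply Lemma 7 for $l=0,1,\dots,L$, and call the resulting limits $F^{(l)}$. The initial condition for layer $l\ge1$ is $F^{(l-1)}$. The derivative identities preserve positivity of all the $\alpha_j$, so the lemma applies at each step. By Lemma 5, $\mathcal F_n/n$ converges in $L^1$ to $F^{(L)}$ evaluated at $(c_j,0)_j$.

Unwinding the maps $\mathbf x\mapsto\mathbf x'$ gives (4) and the second line of (3). Equation (12) and the derivative identities give (2) and the first line of (3). So the system has a solution. Equations (3) and (4) also imply
$$\sum_l\hat v_lq_l=Q\rho+\sum_l\kappa_l\rho_l .$$
Summing (13) over the layers now gives (5).

Conversely, take any solution of (1)–(4). Its pairs $(v_l,q_l)$ define a chain of points, one for each layer. Upward induction using Lemma 7 shows that its $(\rho_j,\alpha_j)$ are the derivatives of $F^{(l)}$ at these points, and that each $(v_l,q_l)$ solves the fixed-point problem of that lemma. The top point $(c_j,0)_j$ is prescribed. Downward induction then determines every $(v_l,q_l)$, and hence all the unknowns. ∎

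**Remark 1 (Deterministic inputs).** When $k=0$, the steps for $l\ge1$ use the inputs only through Lemma 1. That lemma also holds for the deterministic, nearly orthonormal inputs of Wilson et al. For such inputs, Lemmas 5 and 7 give the limiting BFE whenever $F^{(0)}$ exists and has $\alpha_{-1},\alpha_0>0$. This is so for their likelihood and labels. If $\varpi$ is the limiting spectral law of $K_0$, then
$$F^{(0)}=\frac12\int\Big[\frac{1+\kappa_{-1}+\kappa_0x}{\tau+z_{-1}+z_0x}+\log2\pi(\tau+z_{-1}+z_0x)\Big]\,\varpi(dx).$$

## B Consequences of the Limit

Put $k_{-1}=1$ and $k_l=m_l(1-\beta+\beta k_{l-1})\in(0,1]$. Equations (2)–(4) give
$$\rho_l=\rho k_l,\qquad V=c_{-1}+\sum_{l=0}^Lc_lk_l,\qquad(1-\beta)\rho\le\hat v_l\le\rho,\qquad1-m_l=\gamma_lz_l\rho_l.\tag{14}$$
For the CK, in particular,
$$z_l=\lambda^{-1}\beta^{L-l}\prod_{j>l}m_j,\qquad(1-\beta)m_L\le\lambda V\le m_L,\qquad1-m_L=\gamma_LV\rho.\tag{15}$$

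### B.1 Gaussian Likelihood

Here $\rho=1/(\tau+V)$ and $\ell_V=\frac\rho2(y-h)^2+\frac12\log(2\pi/\rho)$. Equation (1) gives $\eta=\rho(s-\vartheta)$ and $\vartheta-s=m_0\vartheta$. Also $\mathbb E(y-h)^2=\nu+m_0^2\|\vartheta\|^2+Q$. Substituting in (5),
$$2\mathcal F_\infty=\rho\,(\nu+m_0\|\vartheta\|^2)+\log\frac{2\pi}\rho+\sum_l\frac{\chi(m_l)}{\gamma_l},\tag{16}$$
which is (6).

*Proof of Corollary 1.* By (14), $\rho$ and all $\hat v_l$ are bounded above and away from zero, uniformly in $\boldsymbol\gamma$. The $z_l$ are bounded above. By (6), the bound is attained exactly when $\tau+V\to1$ and every $\chi(m_l)/\gamma_l\to0$.

If $z_l$ is bounded away from zero, then $\chi(m_l)/\gamma_l\to0$ exactly when $\gamma_l^*\in\{0,\infty\}$. In those cases $m_l\to\mathbf 1_{\gamma_l^*=0}$. For the NTK, $z_l\ge c_l>0$ for every $l$, so (14) gives the claim.

For the CK with $\boldsymbol\gamma^*=0$, we have $V\to1/\lambda$ and all width terms vanish. Otherwise let $j$ be the largest index with $\gamma_j^*\ne0$. By (15), $z_j$ is bounded away from zero, so attainment requires $\gamma_j^*=\infty$. Then $m_j\to0$ and $\lambda V=k_L\to1-\beta^{L-j}$. For $l<j$ we have $\chi(m_l)/\gamma_l\le z_l\hat v_l\to0$, whatever the value of $\gamma_l^*$. ∎

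*Proof of Corollary 2.* If $V$ stays away from zero, all terms of (16) stay bounded. This holds for the NTK because $V\ge r_+/\lambda>0$. It holds for the CK with $\gamma_L<1$, because (15) gives $m_L\ge1-\gamma_L$. If $\gamma_L\ge1$, then (15) gives $\lambda V\le m_L\le\tau/(\tau+V)$. Hence $V\le\sqrt{\tau/\lambda}$, so $\rho\to\infty$ and (16) diverges. ∎

### B.2 Proof of Theorem 2

*(a)* For the CK, $\rho_{l-1}\le\hat v_l$ gives
$$z_{l-1}\rho_{l-1}=\beta v_l\rho_{l-1}\le\beta v_l\hat v_l=\beta z_l\rho_l .$$
By (14), $1-m_0\le\beta^L(1-m_L)\le\beta^L$. Dropping the sum in (16) and minimizing over $\rho$ proves the lower bound.

For the NTK, take $\tau=\nu/2$ and $\lambda=2r_+/\nu$. All $z_l$ and $\hat v_l$ are bounded above and away from zero, so each $m_l$ is of order $1/\gamma$. Then $\rho\nu=1+O(1/\gamma)$, and (6) gives the claim.

*(b)* For the NTK, apply the Gibbs variational inequality to $\mathcal L(S_0,0)$. As the trial measure, take the prior with the weights of the teacher rows shifted by $s\sqrt{d_0/c_0}$. Since the logistic loss is $1$-Lipschitz,
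$$\mathcal F_\infty^{\rm NTK}\le\mathbb E\,\ell(y,s^\top g)+\Big(\sum_jc_j\Big)^{1/2}+\frac{\|s\|^2}{2\gamma c_0}.$$
Let $\gamma\to\infty$, then let $\lambda\to\infty$, and optimize over $s$.

For the CK, we first show that any learned signal is accompanied by noise. Equations (2) and (3) give $\hat q_L\ge\beta^L\gamma\|\eta\|^2\prod_{l=1}^{L-1}m_l^2$. Using $q_L=\gamma v_L^2\hat q_L$, (15) and $s=-\gamma z_0\eta$, we obtain
$$Q\ge(1-\beta)q_L\ge(1-\beta)\beta^{-L}\|s\|^2.\tag{17}$$
Next, (2) implies
$$q_l\hat v_l-v_l\hat q_l=\kappa_l\rho_l-z_l\alpha_l+\mathbf 1_{l=0}\,\gamma z_0\|\eta\|^2 .$$
Summing over $l$ and using (3) and (4) yields $Q\rho-\gamma z_0\|\eta\|^2=V\alpha-z_L\alpha_L$. Since $|\ell_V'|\le1$, we have $\alpha\le1$ and $\ell_V\ge\ell-V/2$. Hence (5) gives
$$\mathcal F_\infty^{\rm CK}\ge\mathbb E\,\ell(y,h)-V.\tag{18}$$

Let $\mathcal R$ be the set of $(s,Q)$ with $Q\ge(1-\beta)\beta^{-L}\|s\|^2$. On $\mathcal R$,
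$$\mathbb E\,\ell(y,h)\ge\mathbb E\big(\sqrt QG-\|s\|\|g\|\big)_+\ge c\sqrt Q$$
for some $c>0$. So $\mathbb E\,\ell(y,h)$ attains a minimum $M$ on $\mathcal R$, and $M$ depends on neither $\lambda$ nor $\gamma$.

We claim that $M>\inf_s\mathbb E\,\ell(y,s^\top g)$. If the minimizer has $Q>0$, this follows from strict convexity and Jensen's inequality. If $Q=0$, then $s=0$. This point does not minimize $\mathbb E\,\ell(y,s^\top g)$, because the gradient there is $-\vartheta/2\ne0$.

Finally, fix $\lambda$ and take any sequence $\gamma\to\infty$ along which $\mathcal F_\infty^{\rm CK}$ is bounded. Since $V\le1/\lambda$, (18) confines $(s,Q,V)$ to a compact set. For $V>0$, the Brascamp–Lieb inequality for the scalar posterior gives
$$\operatorname{Var}(\ell')\le\Big\langle\frac{\ell''^2}{\ell''+1/V}\Big\rangle<\langle\ell''\rangle .$$
Thus $\ell_V''>0$ for all $V\ge0$, and $\rho$ is bounded away from zero on that compact set. By (15), $V\le1/(\gamma\rho)\to0$. Equation (18) now gives $\liminf_{\gamma\to\infty}\mathcal F_\infty^{\rm CK}\ge M$ for every $\lambda$. ∎
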